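# On the empirical null of high-dimensional Gaussian vector components: a de Finetti theorem with a sharp correlation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-scale inference often treats correlated $z$-values as an i.i.d. sample from a random "empirical null" distribution. We determine how much correlation this practice can bear. Consider an $m$-dimensional Gaussian vector whose correlation matrix has eigenvalues bounded away from zero and is otherwise unstructured. Suppose that the root mean square correlation is at most $m^{-1/4-\epsilon}$, or that the largest correlation is $o(m^{-1/4})$, or that the largest eigenvalue is $o(m^{1/2})$. We prove that the whole vector of ordered two-sided $p$-values is then at vanishing total variation distance from the order statistics of a conditionally i.i.d. sample. An example built on spherical designs shows that these thresholds are optimal. Under the eigenvalue condition, we give a necessary and sufficient criterion for one-sided $p$-values. We also characterize when centering or rescaling removes the dependence. The results apply to all permutation-equivariant multiple testing procedures at once, at every sparsity level.

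*AMS classification:* 60G09, 60G15; 62G30, 62J15.
*Keywords:* empirical null, finite de Finetti theorem, Gaussian triangular arrays, total variation, Hermite polynomials, spherical designs, false discovery proportion.

## 1 Introduction

### 1.1 Motivation and background

Most multiple testing procedures choose their threshold from the unordered collection of $p$-values. Under correlation, the histogram of the null $z$-values departs from the standard Gaussian density by a random amount. Efron (2004, 2007) proposed to absorb this effect into an *empirical null* distribution. Genomic control (Devlin and Roeder, 1999) is the case of a change of scale. Sun and Stephens (2018) turn the idea into a likelihood: by analogy with de Finetti's theorem, they model correlated $z$-values as conditionally i.i.d. given a random density. However, finite de Finetti theorems give a vanishing error only for a vanishing fraction of the coordinates, while a testing procedure uses all of them.

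Delattre and Roquain (2016), hereafter DR, gave evidence for this picture without assuming stationarity. Under permutation-invariant conditions on the correlation matrix, they showed that the empirical distribution function (e.d.f.) fluctuates as in an equi-correlated model. They deduced the limit law of the false discovery proportion (FDP) of the Benjamini–Hochberg procedure. Their theorem is a weak convergence, it requires the correlations to act through the first Hermite polynomial only, and it reaches procedures one at a time, by the delta method.

This paper addresses the underlying question: for which correlation matrices is the entire unordered sample indistinguishable from a conditionally i.i.d. one?

### 1.2 Presentation of the main result

Let $Y=Y^{(m)}$ be a centered Gaussian vector in $\mathbb R^m$ with unit variances. Its correlation matrix $\Gamma=\Gamma^{(m)}$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. Put
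$$\theta_{\ell,m}=m^{-1}\sum_{i\ne j}\Gamma_{i,j}^{\ell},\qquad \bar\rho_m=(\theta_{2,m}/m)^{1/2},$$
so that $\bar\rho_m$ is the root mean square correlation. Let $\phi$ and $\Phi$ be the density and the upper tail function of $Z\sim\mathcal N(0,1)$. The one-sided $p$-values $\Phi(Y_i)$ are equivalent to $Y$. The two-sided ones are equivalent to $|Y|=(|Y_i|)_{i\le m}$.

For random vectors $X,X'$ in $\mathbb R^m$, let $\Delta(X,X')$ be the total variation distance between the laws of their increasing rearrangements. We call $X=X^{(m)}$ **asymptotically conditionally i.i.d.** (a.c.i.i.d.) if $\Delta(X,X')\to0$ for some $X'$ whose coordinates are i.i.d. with law $\nu_m$, given a random probability measure $\nu_m$.

Total variation detects exact linear relations such as ties. We therefore assume throughout that
$$\lambda_m\ge\eta\quad\text{for some fixed }\eta\in(0,1).\tag{E}$$
Our main result is that $|Y|$ is a.c.i.i.d. under any one of the following conditions:
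$$\lambda_1=o(m^{1/2});\tag{H1}$$
$$\sum_k\lambda_k\mathbf 1\{\lambda_k>m^{1/2-\epsilon_0}\}=o(m)\quad\text{for some }\epsilon_0>0;\tag{H2}$$
$$\bar\rho_m=o(m^{-1/4})\quad\text{and}\quad\theta_{2k_0,m}=O(1)\text{ for some integer }k_0\ge1.\tag{H3}$$
Since $\sum_k\lambda_k^2=m+m^2\bar\rho_m^2$, condition (H2) holds as soon as $\bar\rho_m\le m^{-1/4-\epsilon}$ for some $\epsilon>0$. Condition (H3) holds as soon as $\max_{i\ne j}|\Gamma_{i,j}|=o(m^{-1/4})$. The thresholds are sharp: the conclusion fails for some matrices with $\lambda_1\le m^{1/2}$ and $\max_{i\neq j}|\Gamma_{i,j}|\le m^{-1/4}$.

No locality, sign or factor structure is assumed. The e.d.f. may converge arbitrarily slowly and have non-Gaussian fluctuations, and the correlations may affect all Hermite orders. In particular, the sample need not be contiguous to an i.i.d. one.

### 1.3 Relation to existing literature

The e.d.f. of a stationary Gaussian sequence is described by Dehling and Taqqu (1989) and Csörgő and Mielniczuk (1996). For general matrices, besides DR, Efron (2010) and Schwartzman (2010) compute its second moments, Azriel and Schwartzman (2015) describe its first-order limit, and Hou (2019) bounds its Kolmogorov distance. Fan, Han and Gu (2012), Kluger and Owen (2024) and Sun (2026) study the FDP given latent factors. These works concern moments or weak limits, which do not control arbitrary statistics of the sample.

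Diaconis and Freedman (1980) approximate $o(\sqrt m)$ coordinates of an exchangeable vector by an i.i.d. mixture. The closest result to ours is that of Han and Niles-Weed (2024). For a bounded exchangeable vector plus Gaussian noise, they obtain a vanishing error for $o(m)$ coordinates and a bounded $\chi^2$ divergence for all $m$. Their approximation resamples the noiseless vector. This adds sampling noise, so its error for all $m$ coordinates does not vanish in general. Our main task is to show that a Gaussian vector below the threshold already contains an almost independent copy of this noise, which can be removed before resampling. We know of no earlier identification of the threshold.

Several tools are borrowed. We split off principal factors as in Fan, Han and Gu (2012). Lemma A.1 uses the "blanket" decomposition of Balle et al. (2019) and is akin to the smoothness estimates of Roos (2010). Our treatment of even orders rests on the argument behind Vybíral's (2020) variant of the Schur product theorem. Proving asymptotic independence by Gaussian integration by parts is an idea of Pimentel (2022), developed by Tudor (2025).

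### 1.4 Organization of the paper

Section 2 gives a necessary condition. Section 3 contains the statements, examples and the counterexample. Section 4 deals with multiple testing. The main proofs are in Section 5, and auxiliary lemmas are in the appendices.

## 2 Preliminaries: Hermite statistics and an obstruction

Let $h_\ell=H_\ell/\sqrt{\ell!}$ be the normalized Hermite polynomials, and let $S_\ell(y)=m^{-1/2}\sum_ih_\ell(y_i)$. By Mehler's formula,
$$\mathbb E\,S_\ell(Y)^2=1+\theta_{\ell,m}.\tag{1}$$
With $M_k(y)=m^{-1}\sum_iy_i^k$, define the kurtosis statistic
$$\kappa=\sqrt{m/24}\,(M_4-3M_2^2)=S_4-\sqrt{3/2}\;m^{-1/2}S_2^2.\tag{2}$$

We often use hypercontractivity: on Hilbert-valued polynomials of bounded degree in Gaussian variables, all $L^p$ norms with $p<\infty$ are equivalent, with dimension-free constants. A tight sequence of such polynomials is therefore bounded in every $L^p$, and convergence in law implies convergence of moments.

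A conditionally i.i.d. sample cannot be more regular than an i.i.d. one, in the following sense.

**Lemma 2.1.** *Assume $\bar\rho_m\to0$. Let $T=S_\ell$ if $Y$ is a.c.i.i.d., or $T=\kappa$ if $|Y|$ is a.c.i.i.d. Then for all $t>0$,*
$$\limsup_m\,\sup_{c\in\mathbb R}\,\mathbb P(|T(Y)-c|\le t)\le\mathbb P(|Z|\le t).$$

*Proof.* Let $X'$ be the approximating sample. With probability tending to one, $\max_i|X_i'|\le\log m$. Replacing $X_i'$ by $X_i'\mathbf 1\{|X'_i|\le\log m\}$, we may assume that $\nu_m$ is supported in $[-\log m,\log m]$. Each $M_k(X')$ then differs from the $k$-th moment of $\nu_m$ by $o_P(1)$.

By (1), $M_k(Y)\to\mathbb EZ^k$ in probability. Hence the moments of $\nu_m$ (the even ones in the two-sided case) converge in probability to the Gaussian moments. Apply Lyapunov's theorem and the delta method given $\nu_m$. Up to a $\nu_m$-measurable shift, $T(X')$ is conditionally asymptotically $\mathcal N(0,1)$, since the limiting influence functions of $S_\ell$ and $\kappa$ are $h_\ell$ and $h_4$. The claim follows. ∎

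For even $\ell$, the variance (1) is always at least $1$, so second moments show no obstruction for $|Y|$. But the variance of $S_4$ may come from $S_2^2$ rather than from fresh noise. This is what happens at the threshold.

## 3 Main result

### 3.1 Statement

**Theorem 3.1.** *Assume (E) and one of (H1), (H2), (H3). Then $|Y|$ is a.c.i.i.d.*

*On the other hand, along a sequence $m\to\infty$, there are correlation matrices with all eigenvalues in $[1/2,m^{1/2}]$ and $\max_{i\ne j}|\Gamma_{i,j}|\le m^{-1/4}$ for which $|Y|$ is not a.c.i.i.d.*

**Theorem 3.2.** *Assume (E) and (H1). Then $Y$ is a.c.i.i.d. if and only if $\liminf_m\theta_{\ell,m}\ge0$ for every odd $\ell$.*

The next result says when the empirical null is Gaussian. Let $\mathbf Z\sim\mathcal N(0,\mathrm{Id}_m)$. Write $\|\cdot\|$ for the Euclidean norm and $y^\circ$ for the vector $y$ centered by its sample mean.

**Theorem 3.3.** *Assume (E).*

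1. *$\Delta(Y^\circ,\mathbf Z^\circ)\to0$ if and only if $\theta_{2,m}\to0$.*
2. *$\Delta(|Y|/\|Y\|,|\mathbf Z|/\|\mathbf Z\|)\to0$ if and only if $\theta_{4,m}\to0$. In that case, $\nu_m$ in Theorem 3.1 can be taken half-normal with a random scale.*
3. *Under (H1), $\Delta(Y^\circ/\|Y^\circ\|,\mathbf Z^\circ/\|\mathbf Z^\circ\|)\to0$ if and only if $\theta_{3,m}\to0$ and $\theta_{4,m}\to0$.*

When $\theta_{1,m}$ is bounded, $\theta_{2,m}\to0$ is exactly the "vanishing second order" condition of DR. Part 1 shows that, under (E), it is necessary and sufficient for centering to remove every trace of dependence from the unordered sample. Parts 2 and 3 do the same for genomic control and for Efron's location-scale null. Finally, we obtain the model of Sun and Stephens.

**Proposition 3.4.** *In the positive parts of Theorem 3.1 (resp. 3.2), assume also that $\theta_{\ell,m}\to0$ for all even (resp. all) $\ell>k$. Then $\nu_m$ can be taken with density proportional to $\phi\,(1+\sum_{\ell=1}^kA_\ell h_\ell)_+$, for random coefficients $A_\ell$. In the two-sided case, only even $\ell$ occur and the density is restricted to $[0,\infty)$.*

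### 3.2 Examples

**Vanishing factor model.** Let $\Gamma=(1-\rho_m)\mathrm{Id}+\rho_mR$, where $R$ is any correlation matrix and $0\le\rho_m\to0$ at any rate. The eigenvalues exceeding $2$ have sum at most $2m\rho_m$, so (H2) holds. This covers the equi-correlated, alternate and factor models of DR with $\rho_m\ge0$, with any number of factors.

**Stationary correlations.** Suppose that $Y$ is stationary, with a spectral density $\mathsf f$ (of mean one on the circle) bounded away from zero. Jensen's inequality gives $m^{-1}\sum_k(\lambda_k-L)_+\le\int(\mathsf f-L)_+$ for all $L$. Hence (H2) holds, with no assumption on the decay of correlations.

**Blocks.** Any block-diagonal matrix with blocks of size $o(\sqrt m)$ satisfies (H1). For independent pairs with a fixed correlation in $(-1,0)$, $|Y|$ is a.c.i.i.d. and $Y$ is not.

**Sample correlation matrix.** Let $\Gamma=(\mathrm{Id}+\widehat R)/2$, where $\widehat R$ is the sample correlation matrix of $n$ independent $\mathcal N(0,\mathrm{Id}_m)$ vectors, with $n\gg\sqrt m$. Then $\lambda_1=O_P(1+m/n)$, and $\theta_{3,m}$ and $\theta_{4,m}$ tend to zero in probability. Efron's Gaussian null is thus asymptotically exact, although $\theta_{2,m}$ diverges when $n\ll m$.

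**Mutually unbiased bases (proof of the second part of Theorem 3.1).** If $d$ is a power of $4$, then $\mathbb R^d$ has $d/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm d^{-1/2}$ (Cameron and Seidel, 1973; Calderbank et al., 1997). Let $e_1,\dots,e_m$ be these $m=d(d+2)/2$ vectors. Set
$$W_i=\langle e_i,G\rangle,\qquad Y=(W+\xi)/\sqrt2,$$
where $G$ and $\xi$ are independent standard Gaussian vectors. The eigenvalues of $\Gamma$ are $1/2$ and $1+d/4\le\sqrt m$. Its off-diagonal entries are at most $1/(2\sqrt d)\le m^{-1/4}$ in absolute value.

The tensor $\sum_ie_i^{\otimes4}$ has squared norm $\sum_{i,j}\langle e_i,e_j\rangle^4=3m/2$. The symmetric tensor of the form $\|x\|^4$ has squared norm $d(d+2)/3=2m/3$. Their inner product is $m$. Equality in the Cauchy–Schwarz inequality gives $\sum_iW_i^4=\frac32\|G\|^4$. With $q=\|G\|^2/d$, we thus have $M_2(W)=q$ and $M_4(W)=3q^2d/(d+2)$. Therefore
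$$\mathbb E[M_4(Y)\mid W]-3\,\mathbb E[M_2(Y)\mid W]^2=\frac{M_4(W)-3q^2}4=-\frac{3q^2}{2(d+2)}.$$
Since $q\to1$ in probability, it follows that
$$\kappa(Y)=-\frac{\sqrt3}8+m^{-1/2}\sum_i\big(h_4(Y_i)-\mathbb E[h_4(Y_i)\mid W]\big)+o_P(1).$$
Now $\mathbb E[h_4(Y_i)\mid W]=h_4(W_i)/4$, and the sample moments of $W$ converge to the Gaussian ones. Lyapunov's theorem given $W$ yields $\kappa(Y)\leadsto\mathcal N(-\sqrt3/8,\,15/16)$. By Lemma 2.1, $|Y|$ is not a.c.i.i.d. ∎

## 4 Application to multiple testing

### 4.1 Model and procedures

We observe $X_i=\mu_i+Y_i$ and test the hypotheses $\mu_i=0$. The effects $\mu_i$ are i.i.d., independent of $Y$, with an arbitrary prior that may depend on $m$. This includes the two-group mixture model of DR and all sparse regimes.

A *procedure* is a measurable, permutation-equivariant map from $X$ to a rejection set. It is *two-sided* if it depends only on $|X|$. Its *outcome* is the triple formed by the numbers of false discoveries, of true discoveries and of non-zero effects. The outcome determines the FDP and the power.

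### 4.2 Results

**Corollary 4.1.** *Assume (E). The following approximations hold in total variation for the law of the outcome, uniformly over the priors and procedures concerned.*

1. *Under (H1), (H2) or (H3), for symmetric priors and two-sided procedures, $Y$ can be replaced by a conditionally i.i.d. noise whose law depends only on $\Gamma$. If $Y$ is a.c.i.i.d., this holds for all priors and procedures.*
2. *If $\theta_{2,m}\to0$, every procedure that is invariant under common shifts of $X$ behaves as for $\Gamma=\mathrm{Id}$.*
3. *If $\theta_{4,m}\to0$ and the prior is symmetric, every scale-invariant two-sided procedure behaves as for $\Gamma=\mathrm{Id}$, with the effects multiplied by a common independent random factor.*

*Proof.* For a set $B$ of outcomes, let $F(y)=\mathbb P(\text{outcome}\in B\mid Y=y)$. This function is symmetric, because the effects are i.i.d. and the procedure is equivariant. It is even in each coordinate for symmetric priors and two-sided procedures, and it is shift-invariant in case 2. Apply Theorem 3.1, the definition of a.c.i.i.d., and Theorem 3.3, respectively. In case 3, divide the data by the random scale. ∎

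### 4.3 Discussion

DR close their study by asking how to correct the Benjamini–Hochberg procedure for dependence while keeping control of the FDP. Parts 2 and 3 reduce this, in their regimes, to a problem under independence. Any bound on the mean or the tail of the FDP of an invariant procedure carries over up to $o(1)$, with no knowledge of $\Gamma$. (In part 3, the bound must hold for all rescalings of the prior.) For instance, under part 2, Benjamini–Hochberg applied to median-centered statistics has asymptotically the same FDP law as under independence. This remains true when $\theta_{1,m}\to\infty$, where DR show that the FDP of the uncorrected procedure concentrates more slowly.

We do not address the estimation of $\nu_m$ or rates of convergence. We also do not know whether $\bar\rho_m=o(m^{-1/4})$ suffices in Theorem 3.1 without a margin or the second part of (H3).

## 5 Proofs of the main results

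### 5.1 Two related results and additional notation

Put $s=\sqrt{1-\eta}$ and $\sigma=\sqrt\eta/s$. By (E), we can write $Y=s(W+\sigma\xi)$. Here $\xi$ is standard Gaussian, and $W$ is independent of $\xi$, with correlation matrix $\Sigma=(\Gamma-\eta\,\mathrm{Id})/s^2$. For a symmetric measurable $F:\mathbb R^m\to[-1,1]$, set
$$\bar F(w)=\mathbb EF(s(w+\sigma\xi)).$$
This function is smooth, with $\|\nabla\bar F\|\le1/\sigma$ and $\|\nabla^2\bar F\|_{\rm op}\le2/\sigma^2$.

We treat three settings together. Each has a class $\mathcal C$ of such functions $F$ and a set $\mathcal L$ of Hermite orders.

- (a) $\mathcal C$ consists of the functions that are even in each coordinate, and $\mathcal L=\{2,4,\dots\}$.
- (b) $\mathcal C$ consists of all the functions, and $\mathcal L=\{1,2,\dots\}$.
- (c) $\mathcal C$ consists of the functions that are invariant under common shifts, and $\mathcal L=\{2,3,\dots\}$.

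In (a) we assume one of (H1)–(H3). In (b) and (c) we assume (H1), and $\liminf\theta_{\ell,m}\ge0$ for all odd $\ell\in\mathcal L$.

Let $v_\ell=h_{\ell-1}/\sqrt\ell$, so that $\mathbb E(h_k'v_\ell)(Z)=\mathbf 1\{k=\ell\}$. Fix an integer $K$. For $y\in\mathbb R^K$, write $y\cdot v=\sum_{\ell\le K}y_\ell v_\ell$ and define
$$(\mathcal T_yw)_i=w_i+m^{-1/2}(y\cdot v)(w_i).$$
To first order, $\mathcal T_y$ adds $y_\ell$ to $S_\ell$ for $\ell\le K$. Throughout, $N'$ is a standard Gaussian vector in $\mathbb R^K$.

The first proposition extracts a Gaussian component from $W$ and replaces it by a fresh one.

**Proposition 5.1.** *There is a random vector $N\in\mathbb R^K$, defined jointly with $W$, such that, for $N'$ independent of $(W,N)$,*
$$\sup_{F\in\mathcal C}\big|\mathbb E\bar F(W)-\mathbb E\bar F(\mathcal T_{N'-N}W)\big|\to0.$$
*Moreover, $\mathbb EN_\ell^2=1$ for all $\ell\le K$, and $\mathbb E[N_\ell S_\ell(W)]\to1$ if also $\ell\in\mathcal L$.*

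The second identifies the fresh component with resampling noise. Let $n_w^\pm(x)=\#\{i:\pm w_i>x\}$, and consider the tail condition
$$n_w^\pm(x+1)\le e^{-x/16}\,n_w^\pm(x)\quad\text{for all }x\ge x_0.\tag{T}$$

**Proposition 5.2.** *Let $w=w^{(m)}$ be deterministic vectors that satisfy (T) for a fixed $x_0$, and whose empirical measures converge weakly to $\mathcal N(0,1)$. Let $w^*$ consist of $m$ draws with replacement from $w$. Then*
$$\limsup_m\,\sup_F\big|\mathbb E\bar F(w^*)-\mathbb E\bar F(\mathcal T_{N'}w)\big|\le\epsilon(K,x_0),$$
*where $\epsilon(K,x_0)$ does not depend on the sequence and tends to $0$ as $K\to\infty$.*

### 5.2 Derivation of the results of Section 3

**Theorems 3.1 and 3.2.** Let $W^-=\mathcal T_{-N}W$ and
$$\nu_{m,K}=m^{-1}\sum_i\mathcal N(sW_i^-,\,1-s^2).$$
Then $\int F\,d\nu_{m,K}^{\otimes m}=\mathbb E[\bar F((W^-)^*)\mid W^-]$.

The empirical measure of $W$ converges weakly in probability to $\mathcal N(0,1)$, see (6) below, and $\|W^--W\|_\infty=o_P(1)$. By Lemma A.2, $W^-$ satisfies (T) with probability at least $1-Ce^{-x_0/16}-o(1)$. Also, $\|\mathcal T_{N'-N}W-\mathcal T_{N'}W^-\|=o_P(1)$, and $\bar F$ is Lipschitz. Apply Proposition 5.1, then Proposition 5.2 given $W^-$, and let $K\to\infty$ and then $x_0\to\infty$. We get
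$$\lim_K\,\limsup_m\,\sup_{F\in\mathcal C}\Big|\mathbb EF(Y)-\mathbb E\int F\,d\nu_{m,K}^{\otimes m}\Big|=0.\tag{3}$$
Choose $\nu_m=\nu_{m,K_m}$, with $K_m\to\infty$ slowly enough. Setting (a) gives Theorem 3.1, after taking absolute values. Setting (b) gives sufficiency in Theorem 3.2. For necessity, Lemma 2.1 and Fatou's lemma give $\liminf\mathbb ES_\ell(Y)^2\ge1$, and we conclude by (1).

**Proposition 3.4 and sufficiency in Theorem 3.3.** The density of $\mathcal N(sw,1-s^2)$ relative to $\phi$ is $\sum_\ell s^\ell h_\ell(w)h_\ell$. By Cramér's bound $|h_\ell(w)|\le Ce^{w^2/4}$, its first two derivatives in $w$ have $L^2(\phi)$ norm at most $Ce^{w^2/4}$. A Taylor expansion and the law of large numbers for $W$ give, in $L^2(\phi)$ and for fixed $K$,
$$\sqrt m\,(\nu_{m,K}/\phi-1)=\sum_{\ell\ge1}s^\ell\big(S_\ell(W)-N_\ell\mathbf 1\{\ell\le K\}\big)h_\ell+o_P(1).$$
In setting (a), we symmetrize $\nu_{m,K}$. This preserves (3) and deletes the odd terms.

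Suppose that $\theta_{\ell,m}\to0$ for all $\ell\in\mathcal L$ with $\ell>k$. For those $\ell$ that are at most $K$, Proposition 5.1 gives $\mathbb E(S_\ell(W)-N_\ell)^2\to0$. Fix an even $\ell_0>k$. For $\ell\ge\ell_0$ we have $\mathbb ES_\ell(W)^2\le\mathbb ES_{\ell_0}(W)^2\le C$. So for $K\ge\ell_0$, the terms with $\ell>K$ have expected squared norm $O(s^{2K})$. If $K_m$ grows slowly enough, we obtain
$$\nu_m/\phi=1+\sum_{\ell\le k}A_\ell h_\ell+o_P(m^{-1/2})\quad\text{in }L^2(\phi).\tag{4}$$
Moreover $A_\ell=o_P(m^{-c})$ for some $c>0$, since Jensen's inequality gives $m^{-2}\sum_{i,j}|\Sigma_{i,j}|\le Cm^{-1/\ell_0}$.

Let $g$ be the density in Proposition 3.4. With probability tending to one, $g\ge\phi/2$ on $[-\log m,\log m]$, and $\|(\nu_m-g)/\phi\|_{L^2(\phi)}=o_P(m^{-1/2})$. By Cauchy–Schwarz, both laws give mass $o_P(1/m)$ to the complement of this interval. Their squared Hellinger distance is thus $o_P(1/m)$, and their $m$-fold products merge in total variation. This proves Proposition 3.4.

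For Theorem 3.3 we argue as follows.

- In part 1, $\lambda_1\le1+(m\theta_{2,m})^{1/2}$ gives (H1). Use setting (c) with $k=1$.
- In part 2, $\theta_{2,m}\le(m\theta_{4,m})^{1/2}$ gives (H3). Use setting (a) with $k=2$.
- In part 3, use setting (c) with $k=2$.

In each case, the coefficients present in (4) are $o_P(m^{-1/4})$. In parts 1 and 3, this follows from Schur's bound $1+\theta_{\ell,m}\le\lambda_1$. Set the absent coefficients to zero. The density $g$ of $\mathcal N(A_1,1+\sqrt2A_2)$ satisfies $g/\phi=1+A_1h_1+A_2h_2+O(A_1^2+A_2^2)$ in $L^2(\phi)$. The same Hellinger argument replaces $\nu_m$ by $g$, and invariance concludes.

**Necessity in Theorem 3.3.** In part 1, $S_2(Y^\circ)=S_2(Y)-\sqrt{m/2}\,M_1(Y)^2$ converges to $\mathcal N(0,1)$, together with its moments. Taking means gives $\sqrt m\,\mathbb EM_1(Y)^2\to0$. Hence $\mathbb ES_2(Y)^2\to1$.

In part 2, $\kappa(Y)/M_2(Y)^2\leadsto\mathcal N(0,1)$, so $\kappa(Y)$ is tight. Its mean $-\sqrt{3/2}\,(1+\theta_{2,m})/\sqrt m$ is therefore bounded, and $M_2(Y)\to1$ in probability. Thus $\kappa(Y)\leadsto\mathcal N(0,1)$, its mean tends to zero, and (2) gives $\mathbb ES_4(Y)^2\to1$.

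In part 3, (H1) gives $S_\ell(Y)=o_P(m^{1/4})$ for every $\ell$. The sample skewness and excess kurtosis, multiplied by $\sqrt{m/6}$ and $\sqrt{m/24}$, thus equal $S_3(Y)+o_P(1)$ and $S_4(Y)+o_P(1)$. Both converge to $\mathcal N(0,1)$.

In all three cases, (1) concludes. ∎

### 5.3 Construction of $N$

The statistics $S_\ell(W)$ may have fluctuations far larger than $1$, so joint weak convergence after normalization would not prove Proposition 5.1. Instead, we build vector fields that move one statistic at unit speed and all others at speed $o(1)$, without normalization.

**Test functions.** With $C_0$ as in Lemma A.1, fix
$$\iota=\min\{1/2,\,1/(8C_0)\},\qquad b=1/4-\iota/8,\qquad a\in(b,1/4).$$
Let $\mathcal B$ be the class of smooth $f:\mathbb R\to\mathbb R$ with $|f^{(p)}(x)|\le B_pe^{bx^2}$ for all $p\ge0$. The constants $B_p$ are taken large enough for Section 5.4, and so that $h_1',\dots,h_K'\in\mathcal B$. There are smooth functions $f_1,f_2,\dots$ such that every $f\in\mathcal B$ has an expansion
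$$f=\sum_jc_j(f)f_j,\qquad\sup_{f\in\mathcal B}|c_j(f)|=O(j^{-q})\ \text{ for all }q,\qquad|f_j^{(p)}(x)|\le e^{ax^2}\ \text{ for }p\le K.\tag{5}$$

To see this, take a smooth $\chi$ supported in $[-1,1]$ with $\sum_{k\in\mathbb Z}\chi(\cdot-k)^2=1$. Expand $f\chi(\cdot-k)$ in Fourier series on $[k-\pi,k+\pi]$. This writes $f$ as a combination of the functions $\chi(x-k)\cos nx$ and $\chi(x-k)\sin nx$, with coefficients $O(e^{b(|k|+1)^2}(1+n)^{-q})$ for all $q$. Rescale these functions and enumerate them by increasing $|k|+n$.

We also put small multiples of the monomials of degree at most $K_1$ at the head of the list, with zero coefficients. Here $K_1=K+2k_0$ under (H3), and $K_1=K$ otherwise. Let $\tilde f_j$ be $f_j$ minus its $L^2(\phi)$ projection on these monomials.

**Removing large eigenvalues.** Under each assumption there is $\varepsilon=\varepsilon_m\to0$ such that the eigenvalues of $\Sigma$ exceeding $\varepsilon^2\sqrt m$ have sum $o(m)$. Under (H1), we choose $\varepsilon$ so that there are no such eigenvalues. Under (H2), we choose a negative power of $m$. The spectral decomposition gives
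$$W_i=V_i+\langle e_i,G\rangle,\qquad\Big\|\sum_ie_ie_i^T\Big\|_{\rm op}\le\varepsilon^2\sqrt m,\qquad\|e_i\|\le1,\qquad m^{-1}\sum_i\|e_i\|^2\to1,$$
where $G\sim\mathcal N(0,\mathrm{Id}_m)$ is independent of $V$.

Let $\omega_i=\mathbb E[e^{2aW_i^2}\mid V]\ge1$. Let $\Pi$ be the spectral projector of $\sum_i\omega_ie_ie_i^T$ on the eigenvalues at most $\varepsilon\sqrt m$. Put $\bar e_i=\Pi e_i$ and, for $1\le r\le K$,
$$J_rf=m^{-1/2}\sum_i\mathbb E[f^{(r-1)}(W_i)\mid V]\;\bar e_i^{\otimes r}.$$
If $S[f]=m^{-1/2}\sum_i\int_0^{W_i}f$ and $D$ denotes differentiation in $G$, then $J_rf=\Pi^{\otimes r}\,\mathbb E[D^rS[f]\mid V]$.

Under (H1), $V=0$ and $J_r\tilde f_j=0$. Under (H3), Mehler's formula gives $\mathbb E\|J_r\tilde f_j\|^2\le r!\operatorname{Var}S[\tilde f_j]\le C$. Call $V$ *good* if the following hold:

- $\sum_i\omega_i\le Mm$;
- $m^{-1}\|V\|^2\le(m^{-1}\mathbb E\|V\|^2)^{1/2}$;
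- under (H1) or (H3), $\|J_r\tilde f_j\|\le Mj^2$ for all $j$ and $r$.

By Markov's inequality, $V$ is good with probability at least $1-C/M-o(1)$. The vector $N$ below is defined for every $V$, does not depend on $M$, and satisfies $\mathbb E[N_\ell^2\mid V]=1$. Hence it suffices to prove the first assertion of Proposition 5.1 given a good $V$, and then to let $M\to\infty$.

*Until the end of Section 5.4, we condition on a good $V$, unless stated otherwise.* Constants may depend on $K$ and $M$.

The average law of the $W_i$ tends to $\mathcal N(0,1)$. By the Poincaré inequality, the empirical mean of a 1-Lipschitz function of the $W_i$ has variance at most $m^{-1/2}$. Thus
$$m^{-1}\sum_i\delta_{W_i}\to\mathcal N(0,1)\ \text{ weakly in probability},\qquad m^{-1}\sum_i\mathbb Ee^{2aW_i^2}\le M.\tag{6}$$
The rank of $\mathrm{Id}-\Pi$ is at most $M\sqrt m/\varepsilon$, so $\sum_i\|e_i-\bar e_i\|^2\le M\varepsilon m$. Therefore
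$$m^{-1}\sum_i\|\bar e_i\|^2\to1,\qquad\sum_i\omega_i\|g\otimes_r\bar e_i^{\otimes r}\|^2\le\varepsilon\sqrt m\,\|g\|^2\tag{7}$$
for every $r\ge1$ and every tensor $g$ of order at least $r$. (Tensor notation is recalled in Appendix B.) For $r=1$, the inequality is the definition of $\Pi$, and further contractions can only decrease the norm.

**A small family of chaos variables.** By (7) and Cauchy–Schwarz, the flattening norm of Appendix B satisfies $[J_rf_j]\le\varepsilon$. Let $j_0=\lceil\varepsilon^{-1/8}\rceil$, and consider the matrix with columns $J_rf_j$, $j\le j_0$. Let $\mathcal F_r$ be the span of its left singular vectors with singular value above $\sqrt\varepsilon$. A unit element $g$ of $\mathcal F_r$ is a combination of the columns with coefficient vector of norm at most $\varepsilon^{-1/2}$. Hence $[g]\le\sqrt{j_0\varepsilon}$.

Put $d_j=\max_r\operatorname{dist}(J_rf_j,\mathcal F_r)$. Then $d_j\le\sqrt\varepsilon$ for $j\le j_0$. For $j>j_0$ we have $d_j\le Cj^C$. Under (H2), this follows from $\|J_rf_j\|\le M\sqrt m\le Mj_0^C$. Otherwise it follows from goodness, because $f_j-\tilde f_j$ is a bounded combination of the monomials at the head of the list. By (5),
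$$\sum_j\sup_{f\in\mathcal B}|c_j(f)|\,d_j\le C\sqrt\varepsilon.\tag{8}$$

Let $g_1,\dots,g_d$, with $d\le Kj_0$, list orthogonal bases of $\mathcal F_1,\dots,\mathcal F_K$. The tensor $g_\alpha$ has order $r_\alpha$ and is normalized by $r_\alpha!\|g_\alpha\|^2=1$. Set
$$T_\alpha=I_{r_\alpha}(g_\alpha),\qquad u_\alpha=DT_\alpha/r_\alpha,\qquad\tau_{\alpha\alpha'}=\langle u_\alpha,DT_{\alpha'}\rangle.$$
The $T_\alpha$ are orthonormal, $\delta(u_\alpha)=T_\alpha$, and $\mathbb E\tau=\mathrm{Id}$. By the product formula, $\tau_{\alpha\alpha'}-\mathbb E\tau_{\alpha\alpha'}$ is a bounded combination of multiple integrals of contractions $g_\alpha\otimes_pg_{\alpha'}$, with $1\le p<\max(r_\alpha,r_{\alpha'})$. Thus, in Hilbert–Schmidt norm,
$$\|\tau-\mathrm{Id}\|_{L^4}+\|D\tau\|_{L^4}\le Cd\sqrt{j_0\varepsilon}.\tag{9}$$

We next show that, along the $u_\alpha$, every $S[f]$ behaves as a linear function of the $T_\alpha$:
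$$\Big\|\sup_{f\in\mathcal B}\Big|\langle u_\alpha,DS[f]\rangle-\sum_{\alpha'}\tau_{\alpha\alpha'}\langle J_{r_{\alpha'}}f,g_{\alpha'}\rangle\Big|\,\Big\|_{L^2}\le C\sqrt\varepsilon.\tag{10}$$
First take $f=f_j$, and let $S^\sharp=\sum_{r\le K}I_r(J_rf)/r!$. Since $g_\alpha$ is fixed by $\Pi^{\otimes r_\alpha}$, Lemma B.1 applies to $g_\alpha$ and $S[f]-S^\sharp$. We have $\|\sum_iz_i\otimes e_i\|^2\le\varepsilon^2\sqrt m\sum_i\|z_i\|^2$ for any tensors $z_i$. Together with (7), this gives, for $1\le r<p\le r_\alpha+1$,
$$\mathbb E\|g_\alpha\otimes_rD^pS[f]\|^2\le\frac{\varepsilon^2\sqrt m}m\sum_i\omega_i\|g_\alpha\otimes_r\bar e_i^{\otimes r}\|^2\le\varepsilon^3.$$
Also, $\mathbb E\|g_\alpha\otimes_rD^pS^\sharp\|^2\le\sum_{r'>r}[J_{r'}f]^2\le C\varepsilon^2$. Hence $\langle u_\alpha,D(S[f]-S^\sharp)\rangle$ has $L^2$ norm at most $C\varepsilon$.

The polynomial $S^\sharp-\sum_{\alpha'}\langle J_{r_{\alpha'}}f,g_{\alpha'}\rangle T_{\alpha'}$ has $L^2$ norm at most $Cd_j$. By hypercontractivity, so does its derivative along $u_\alpha$. Summing over $j$ with (5) and (8) proves (10).

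**Choice of the directions.** For each $\ell\in\mathcal L$ with $\ell\le K$, there is a tensor $Q_\ell$ of order $\ell$ such that
$$\ell!\,\|Q_\ell\|^2\le1,\qquad\sup_{f\in\mathcal B}\big|\langle J_\ell f,Q_\ell\rangle-\mathbb E(fv_\ell)(Z)\big|\to0.\tag{11}$$
Note that $\mathbb E(fv_\ell)(Z)=\mathbb Ef^{(\ell-1)}(Z)/\sqrt{\ell!}$.

If $\ell=2r$, take the orthogonal projector on the span of the $\bar e_i^{\otimes r}$, view it as a tensor of order $\ell$, and divide it by $\sqrt{m\,\ell!}$. The projector has rank at most $m$, which gives the norm bound. Moreover,
$$\sqrt{\ell!}\,\langle J_\ell f,Q_\ell\rangle=m^{-1}\sum_i\|\bar e_i\|^\ell\,\mathbb Ef^{(\ell-1)}(W_i).$$
So (11) follows from (6), (7) and the local equicontinuity of the derivatives of functions in $\mathcal B$. This is why even orders need no sign condition.

If $\ell$ is odd, we are under (H1), so $V=0$ and $\Pi=\mathrm{Id}$ for large $m$. Then $J_\ell f=\mathbb Ef^{(\ell-1)}(Z)\,t_\ell$, where $t_\ell=m^{-1/2}\sum_ie_i^{\otimes\ell}$. By assumption, $\|t_\ell\|^2=1+s^{-2\ell}\theta_{\ell,m}\ge1-o(1)$. Take $Q_\ell=t_\ell/(\sqrt{\ell!}\max\{1,\|t_\ell\|^2\})$.

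For $\ell\notin\mathcal L$, put $Q_\ell=0$.

Define $\gamma_\ell\in\mathbb R^d$ by $\gamma_{\ell\alpha}=\ell!\langle Q_\ell,g_\alpha\rangle$ if $r_\alpha=\ell$, and $\gamma_{\ell\alpha}=0$ otherwise. These vectors are orthogonal, with norm at most $1$. With independent auxiliary standard Gaussian variables $\xi_\ell'$, set
$$N_\ell=\sum_\alpha\gamma_{\ell\alpha}T_\alpha+(1-\|\gamma_\ell\|^2)^{1/2}\xi'_\ell.$$
This does not depend on the choice of the bases, and is jointly measurable in $(V,G,\xi')$. By (8) and (11),
$$\sum_\alpha\gamma_{\ell\alpha}\langle J_\ell f,g_\alpha\rangle\to\mathbb E(fv_\ell)(Z)\quad\text{uniformly in }f\in\mathcal B,\text{ for }\ell\in\mathcal L.\tag{12}$$

For $f=h_\ell'$, the left side of (12) is $\mathbb E[N_\ell S_\ell(W)\mid V]$, and the limit is $1$. For any $V$, good or not, this quantity is within $C\sqrt\varepsilon$ of $\langle J_\ell h_\ell',Q_\ell\rangle\in[0,1]$, because $h_\ell'$ is a combination of the monomials at the head of the list. The last assertion of Proposition 5.1 follows.

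**Vector fields.** The coefficients $\langle J_rf,g_\alpha\rangle$ can be very large, so we invert $\tau$ exactly. Let $\zeta\in[0,1]$ be a fixed smooth function of $\|\tau-\mathrm{Id}\|^2$, equal to $1$ near $0$ and vanishing when $\|\tau-\mathrm{Id}\|\ge1/2$. Put
$$\Theta=\zeta\tau^{-1},\qquad U_\ell=\sum_{\alpha,\alpha'}\gamma_{\ell\alpha}\Theta_{\alpha\alpha'}u_{\alpha'},\qquad\mathcal D_\ell=\langle U_\ell,D\rangle+(1-\|\gamma_\ell\|^2)^{1/2}\frac{\partial}{\partial\xi_\ell'}.$$

**Lemma 5.3.** *Fix $\ell\le K$, and let $z_i=\mathcal D_\ell W_i$.*

1. *There is $\tilde N_\ell$ with $\|\tilde N_\ell-N_\ell\|_{L^2}\to0$ such that $\mathbb E[\mathcal D_\ell\Psi]=\mathbb E[\Psi\tilde N_\ell]$ for every smooth $\Psi(G,\xi')$ with polynomially growing derivatives.*
2. *$\mathcal D_\ell N_{\ell'}=0$ for $\ell'\ne\ell$, while $\mathcal D_\ell N_\ell$ lies in $[0,1]$ and tends to $1$ in probability.*
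3. *For all $p$, $\|z_i\|_{L^p}\le C_p\bar z_i$, where $\sum_i\omega_i\bar z_i^2\le\sqrt m$ for large $m$.*
4. *If $\ell\in\mathcal L$, then $\mathbb E\sup_{f\in\mathcal B}|m^{-1/2}\sum_if(W_i)z_i-\mathbb E(fv_\ell)(Z)|\to0$. If $\ell\notin\mathcal L$, then $z=0$.*

*Proof.* For item 1, take $\tilde N_\ell=\delta(U_\ell)+(1-\|\gamma_\ell\|^2)^{1/2}\xi'_\ell$. Each entry of $\Theta$ is a $C$-Lipschitz function of $\tau$, and $\Theta=\mathrm{Id}$ when $\tau=\mathrm{Id}$. Moreover,
$$\delta(\Theta_{\alpha\alpha'}u_{\alpha'})=\Theta_{\alpha\alpha'}T_{\alpha'}-\langle D\Theta_{\alpha\alpha'},u_{\alpha'}\rangle.$$
So (9) gives $\|\tilde N_\ell-N_\ell\|_{L^2}\le Cd^3\sqrt{j_0\varepsilon}\le C\varepsilon^{1/16}$.

Item 2 follows from $\langle U_\ell,DT_\alpha\rangle=\zeta\gamma_{\ell\alpha}$, since $\zeta\to1$ in probability by (9).

For item 3, $\|\Theta\|_{\rm op}\le2$ gives $z_i^2\le4\sum_\alpha\langle u_\alpha,\bar e_i\rangle^2$. Take $\bar z_i^2=\sum_\alpha\mathbb E\langle u_\alpha,\bar e_i\rangle^2$ and use hypercontractivity. By (7), $\sum_i\omega_i\bar z_i^2\le d\varepsilon\sqrt m$.

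In item 4, the sum equals $\langle U_\ell,DS[f]\rangle$. By (10), this is $\zeta$ times the left side of (12), up to an error whose supremum over $\mathcal B$ has $L^2$ norm at most $C\sqrt{d\varepsilon}$. ∎

### 5.4 Proof of Proposition 5.1

**Interpolation.** Consider the random function $\Psi(y)=\bar F(\mathcal T_{y-N}W)$ of $y\in\mathbb R^K$. Let $N^t=N\cos t+N'\sin t$ for $t\in[0,\pi/2]$. We must compare $\mathbb E\Psi(N^0)$ with $\mathbb E\Psi(N^{\pi/2})$. We have
$$\frac d{dt}\mathbb E\Psi(N^t)=\sum_\ell\mathbb E\big[\partial_\ell\Psi(N^t)\,(N'_\ell\cos t-N_\ell\sin t)\big].$$
The derivatives $\partial_\ell\Psi$ and $\partial_\ell^2\Psi$ are dominated by $C(1+m^{-1}\sum_iv_\ell(W_i)^2)$, which is bounded in $L^2$. Gaussian integration by parts and items 1 and 2 of Lemma 5.3 give
$$\mathbb E[N'_\ell\,\partial_\ell\Psi(N^t)]=\sin t\;\mathbb E\partial_\ell^2\Psi(N^t),$$
$$\mathbb E[N_\ell\,\partial_\ell\Psi(N^t)]=\cos t\;\mathbb E\partial_\ell^2\Psi(N^t)+\mathbb E(\partial_\ell\mathcal D_\ell\Psi)(N^t)+o(1),$$
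where $\mathcal D_\ell\Psi$ is computed at fixed $y$. The second derivatives cancel. One more integration by parts in $N'$ yields
$$\frac d{dt}\mathbb E\Psi(N^t)=-\sum_\ell\mathbb E\big[N_\ell'\,(\mathcal D_\ell\Psi)(N^t)\big]+o(1).\tag{13}$$
Here and below, errors are uniform in $t$ and $F$. With $\tilde W=\mathcal T_{N^t-N}W$,
$$(\mathcal D_\ell\Psi)(N^t)=\sum_i\partial_i\bar F(\tilde W)\Big\{z_i+\frac{z_i\,((N^t-N)\cdot v)'(W_i)}{\sqrt m}-\frac{(\mathcal D_\ell N_\ell)\,v_\ell(W_i)}{\sqrt m}\Big\}.\tag{14}$$

**Local counts.** Let $x_*=\sqrt{(1+\iota)\log m}$. For large $m$, at least half of the indices satisfy $|V_i|\le1$ and $\|e_i\|^2\ge(1+\iota/2)^{-1}$. For these indices,
$$\mathbb P(|W_i-y|\le1/4)\ge ce^{-(1+\iota)y^2/2}\quad\text{for all }y\in\mathbb R.$$
Let $\chi_0$ be a 4-Lipschitz function between the indicators of $[-1/4,1/4]$ and $[-1/2,1/2]$. Then $R_y=(\sum_i\chi_0(W_i-y)^2)^{1/2}$ is a $4m^{1/4}$-Lipschitz function of $G$. For $|y|\le(1-\iota)x_*+3$ and large $m$,
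$$\mathbb ER_y^2\ge cme^{-(1+\iota)y^2/2}\ge m^{1/2+\iota^2/4}.$$

Let $\mathcal E$ be the event that $R_y^2\ge\mathbb ER_y^2/4$ for all integers $y$ in this range, that $\|W\|_\infty\le\log m$, and that $\|N\|+\|N'\|\le m^{1/10}$. By Gaussian concentration, (6) and hypercontractivity, $\mathbb P(\mathcal E^c)=O(m^{-p})$ for all $p$. The moments of (14) are polynomially bounded in $m$, so $\mathcal E^c$ contributes $o(1)$ to (13).

On $\mathcal E$ we have $\|\tilde W-W\|_\infty\le m^{-1/3}$ for large $m$. In the definition of $\beta_{\tilde W}(x)$ in Appendix A, choose for $y$ the integer nearest to $(1-\iota)x$. Since $C_0\iota^2+(1+\iota)(1-\iota)^2/4<b$, we get
$$\beta_{\tilde W}(x)\le Cm^{-1/2}e^{bx^2}\quad\text{for }|x|\le x_*+2.\tag{15}$$

**Bounding (14) on $\mathcal E$.** We bound it by variables that are independent of $N'$ and tend to zero in $L^1$. This is enough for (13). The middle term contributes at most $m^{-1/3}\|z\|/\sigma$, which is negligible by item 3 of Lemma 5.3. By item 2, we can replace $\mathcal D_\ell N_\ell$ by $1$. It remains to bound
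$$\sum_i\partial_i\bar F(\tilde W)\,\hat z_i,\qquad\text{where }\hat z_i=z_i-m^{-1/2}v_\ell(W_i).\tag{16}$$
In setting (c) with $\ell=1$, this vanishes, since $z=0$, $v_1=1$ and $\sum_i\partial_i\bar F=0$.

In the other cases, take an even smooth cutoff $\chi_*$ with values in $[0,1]$, equal to $1$ on $[-x_*,x_*]$ and supported in $[-x_*-1,x_*+1]$, with derivatives bounded uniformly in $m$. Let $f=\sqrt m\,\chi_*\psi_{\tilde W}'$, with $\psi_{\tilde W}$ as in Lemma A.1. By that lemma and (15), $f\in\mathcal B$ and
$$\chi_*(W_i)\,\partial_i\bar F(\tilde W)=m^{-1/2}f(W_i)+O\big(m^{-5/6}e^{2bW_i^2}\big).$$
This splits (16) into three parts.

*The main part* is $m^{-1/2}\sum_if(W_i)z_i-m^{-1}\sum_i(fv_\ell)(W_i)$. By (6), the second sum differs from $\mathbb E(fv_\ell)(Z)$ by a quantity whose supremum over $\mathcal B$ tends to zero in $L^1$. If $\ell\in\mathcal L$, item 4 of Lemma 5.3 says the same of the first sum. Otherwise we are in setting (a) with $\ell$ odd. Then $z=0$, $f$ is odd and $v_\ell$ is even, so $\mathbb E(fv_\ell)(Z)=0$.

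*The remainder* is handled by Hölder's inequality, item 3 and (6):
$$m^{-5/6}\sum_i\mathbb E\big[|\hat z_i|e^{2bW_i^2}\big]\le Cm^{-5/6}\sum_i\omega_i(\bar z_i+m^{-1/2})\le Cm^{-1/12}.$$

*The far tail*, which comes from $1-\chi_*$, is at most $\sigma^{-1}(\sum_i\hat z_i^2\mathbf 1\{|W_i|>x_*\})^{1/2}$. The contribution of $v_\ell$ vanishes by (6). For $p>1$,
$$\sum_i\mathbb E\big[z_i^2\mathbf 1\{|W_i|>x_*\}\big]\le C_p\sum_i\bar z_i^2\big(\omega_ie^{-2ax_*^2}\big)^{1/p}\le C_p\,m^{1/2-2a(1+\iota)/p}.$$
This tends to zero for $p$ close to $1$, because $4a(1+\iota)>(1-\iota/2)(1+\iota)>1$.

Hence (13) is $o(1)$. Integrating over $t$ finishes the proof. ∎

### 5.5 Proof of Proposition 5.2

Sort $w$ and $w^*$ increasingly. Write $n=n_w^+$, $n^*=n_{w^*}^+$ and $w'=\mathcal T_{N'}w$. We detail the right tail, the left one being symmetric. Constants may depend on $x_0$.

Iterating (T) gives $n(x)\le Cme^{-x^2/40}$ for $x\ge0$. Hence $\|w'-w\|_\infty=o_P(1)$ and $\|w'-w\|=O_P(1)$.

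On $\mathcal I=[\min w-1,\max w+1]$, define $\bar\beta(\pm x)=n_w^\pm(x-4)^{-1/2}$ for $x>0$. For positive $x\in\mathcal I$ we have $n(x-3)\ge\max\{1,n(x)\}$, so (T) gives
$$\bar\beta(x)^2\max\{1,n(x)\}\le Ce^{-x/16}.$$
Also $\operatorname{Var}n^*(x)\le n(x)$. For $A\ge0$, we deduce
$$\int_{\mathcal I}\bar\beta\to0,\qquad\mathbb E\int_{|x|\ge A}\bar\beta\,|n^*-n|\le Ce^{-A/32},\qquad\sum_{|w_i|\ge A}\ \sup_{|x-w_i|\le1}\bar\beta(x)^2\le Ce^{-A/16}.\tag{17}$$
The first limit is by dominated convergence. For the last bound, the points $w_i\in(k,k+1]$ contribute at most $n(k)/n(k-2)$.

**Step 1: hybrids.** Call *hybrid* any vector $\tilde w$ with $\tilde w_i\in\{w_i',w_i^*\}$ for every $i$. Fix a large $x_1$. We claim that, with probability at least $1-Ce^{-x_1/16}-o(1)$,
$$\beta_{\tilde w}\le C(x_1)\,\bar\beta\quad\text{on }\mathcal I,\text{ for all hybrids }\tilde w.\tag{18}$$

If $j\ge x_1$ is an integer with $n(j+1)\ge1$, then $n(j)\ge e^{j/16}$. By Chebyshev's inequality, $n(j)/2\le n^*(j)\le2n(j)$ for all such $j$, with the stated probability.

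Since $w$ and $w^*$ are sorted, any coordinatewise mixture of them has between $n(x)$ and $n^*(x)$ points above $x$. Let $x\in\mathcal I$ with $x\ge x_1+5$, and put $k=\lfloor x\rfloor$. The number of points of such a mixture in $(k-4,k-3]$ is at least
$$n(k-4)/2-2n(k-3)\ge n(x-4)/4.$$
Replacing $w$ by $w'$ moves the points by less than $1/2$. Choosing $y=k-7/2$ in the definition of $\beta_{\tilde w}(x)$ gives (18) for these $x$. For $|x|\le x_1+5$, choose $y=0$: by weak convergence, every hybrid has at least $cm$ points in $[-1,1]$, with probability tending to one.

**Step 2: linearization.** Given $(w',w^*)$, let $w^t$ be the hybrid that picks each $w_i^*$ independently with probability $t$. Write $\mathbb E_t$ for the expectation over these choices. Differentiating $\mathbb E_t\bar F(w^t)$ in $t$ gives
$$\bar F(w^*)-\bar F(w')=\int_0^1\mathbb E_t\sum_i\int_{w_i'}^{w_i^*}\partial_i\bar F\big((w^t)^{i\to x}\big)\,dx\,dt.$$
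On the event (18), Lemma A.1 allows us to replace the integrand by $\psi_{w^t}'(x)$, at a total cost of at most
$$C(x_1)\Big(\int_{\mathcal I}\bar\beta\Big)\sum_i\Big|\int_{w_i'}^{w_i^*}\bar\beta\Big|.$$
Now $\sum_i|\int_{w_i}^{w_i^*}\bar\beta|=\int\bar\beta|n^*-n|=O_P(1)$. Also $\sum_i|\int_{w_i}^{w_i'}\bar\beta|=O_P(1)$, by Cauchy–Schwarz and (17). So the cost is $o_P(1)$.

We are left with $\sum_i(\psi(w_i^*)-\psi(w_i'))$, for functions $\psi$ that satisfy $|\psi'|+|\psi''|\le C(x_1)\bar\beta$ on $\mathcal I$. Uniformly over such $\psi$, this sum equals
$$\int\psi'\,(n^*-n)-m^{-1/2}\sum_i\psi'(w_i)\,(N'\cdot v)(w_i)+o_P(1).\tag{19}$$

**Step 3: coupling.** Let $B$ be a Brownian bridge. Since $\mathbb E[\mathbf 1\{Z>x\}h_\ell(Z)]=v_\ell(x)\phi(x)$, we can write $B(\Phi(x))=\sum_{\ell\ge1}N_\ell'v_\ell(x)\phi(x)$, with i.i.d. standard Gaussian $N'_\ell$. By Donsker's theorem and the Skorokhod representation, we can couple $w^*$ with $B$ so that $m^{-1/2}(n^*-n)\to B\circ\Phi$ uniformly, in probability.

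By (17), the region $|x|\ge A$ contributes $O_P(e^{-A/32})$ to (19), for fixed $K$ and $x_1$. On $[-A,A]$, we have $\sqrt m\,\bar\beta(x)\to\Phi(|x|-4)^{-1/2}$ uniformly, so the functions $\sqrt m\,\psi'$ are bounded and equicontinuous. This region therefore contributes
$$\int_{-A}^A\sqrt m\,\psi'\,\big(B\circ\Phi-(N'\cdot v)\phi\big)+o_P(1).$$
Let $m\to\infty$ and then $A\to\infty$. Since $|\bar F|\le1$, the $\limsup$ in the statement is at most
$$Ce^{-x_1/16}+C(x_1)\int\Phi(|x|-4)^{-1/2}\Big(\sum_{\ell>K}v_\ell(x)^2\phi(x)^2\Big)^{1/2}dx.$$
The full series equals $\Phi(x)(1-\Phi(x))\le\Phi(|x|)$. By dominated convergence, the integral tends to zero as $K\to\infty$. Take for $\epsilon(K,x_0)$ the infimum of this bound over $x_1$. ∎

## Appendix A: Technical results for the main theorem

For $w\in\mathbb R^m$, let $w^{i\to x}$ be $w$ with its $i$-th coordinate replaced by $x$. With $C_0=2/\sigma^2$, define
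$$\beta_w(x)=\inf_{y\in\mathbb R}\ e^{C_0(x-y)^2}\big(1+\#\{l:|w_l-y|\le1\}\big)^{-1/2}.$$

**Lemma A.1.** *Let $F$ be symmetric with $|F|\le1$. Let $i_0$ be an index minimizing $|w_i|$, and put $\psi_w(x)=\bar F(w^{i_0\to x})$. For all $x$, $i$ and $p\ge1$,*
$$|\psi_w^{(p)}(x)|\le C_p\,\beta_w(x),\qquad|\partial_i\bar F(w^{i\to x})-\psi_w'(x)|\le C\beta_w(x)\Big|\int_{w_{i_0}}^{w_i}\beta_w\Big|.$$
*The constants depend only on $\sigma$ and $p$.*

*Proof.* Let $q_x$ and $b_y$ be the densities of $\mathcal N(x,\sigma^2)$ and $\mathcal N(y,3\sigma^2/4)$. There is $c>0$ such that $q_{w_l}\ge cb_y$ whenever $|w_l-y|\le1$. For such $l$, we may generate $w_l+\sigma\xi_l$ by tossing a coin with success probability $c$, and drawing from $b_y$ on success.

The function $L=\partial_x^pq_x/b_y$ has mean zero under $b_y$. Its $L^2(b_y)$ norm is at most $C_pe^{C_0(x-y)^2}$, because
$$-u^2+\tfrac23(u+x-y)^2\le-\tfrac16u^2+\tfrac{10}3(x-y)^2.$$

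Toss coins for the set $B$ of indices $l\ne i_0$ with $|w_l-y|\le1$. Condition on the coins and on the variables not drawn from $b_y$. Then $\psi_w^{(p)}(x)$ is an average of terms $\mathbb E[F\cdot L(X_0)]$. If there are $n$ successes, $F$ is here a symmetric function of i.i.d. variables $X_0,\dots,X_n$ with density $b_y$. By symmetry, $L(X_0)$ can be replaced by the mean of $L(X_0),\dots,L(X_n)$. The term is thus at most $\|L\|_{L^2(b_y)}/\sqrt{n+1}$ in absolute value. Since $\mathbb E(n+1)^{-1}\le(c(|B|+1))^{-1}$, the first bound follows.

The second bound is trivial for $i=i_0$. For $i\ne i_0$, let $\Xi(x,x')$ be $\bar F(w)$ with coordinates $i$ and $i_0$ replaced by $x$ and $x'$. Given $y$ and $y'$, choose disjoint sets $B$ and $B'$ of other indices, whose coordinates lie within distance $1$ of $y$ and $y'$ respectively. Sharing the common indices equally changes $1+|B|$ and $1+|B'|$ only by bounded factors. Apply the same argument, symmetrizing separately in the two groups. It gives
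$$|\partial_x\partial_{x'}\Xi(x,x')|\le C\beta_w(x)\beta_w(x').$$
Finally, $\bar F(w^{i\to x})=\Xi(x,w_{i_0})$, while $\psi_w(x)=\Xi(x,w_i)$ by symmetry. Integrate in $x'$. ∎

**Lemma A.2.** *Let $W$ be any centered Gaussian vector with unit variances, and let $n=n_W^+$. With the convention $0/0=0$,*
$$\mathbb E\big[n(x+2t)/n(x)\big]\le e^{-tx}\quad\text{for all }x,t\ge0.$$
*Consequently, with probability at least $1-Ce^{-x_0/16}$, every $w$ with $\|w-W\|_\infty\le1/4$ satisfies (T).*

*Proof.* Let $\Sigma_i$ be the $i$-th column of the covariance matrix. By the Cameron–Martin formula,
$$\mathbb E\,g(W)=\mathbb E\big[g(W+t\Sigma_i)\,e^{-tW_i-t^2/2}\big].$$
This shift raises $W_i$ by $t$ and lowers no coordinate by more than $t$. Hence
$$\mathbb E\frac{\mathbf 1\{W_i>x+2t\}}{n(x)}\le e^{-tx}\,\mathbb E\frac{\mathbf 1\{W_i>x+t\}}{n(x+t)}.$$
Summing over $i$ gives the first claim.

Now take $t=1/8$. By Markov's inequality, with the stated probability, $n(y+1/4)\le e^{-y/16}n(y)$ for all $y\in\frac14\mathbb Z$ with $y\ge x_0$. The interval $[x+1/4,x+3/4]$ contains two consecutive points of this grid. So for $x\ge x_0$,
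$$n_w^+(x+1)\le n(x+3/4)\le e^{-x/16}n(x+1/4)\le e^{-x/16}n_w^+(x).$$
The same argument applies to $-W$. ∎

## Appendix B: Results related to Wiener chaos

We use the standard calculus for a Gaussian vector $G\sim\mathcal N(0,\mathrm{Id}_m)$; see Nourdin and Peccati (2012, Chapter 2). The operator $D$ is the gradient, and $\delta^k$ is the adjoint of $D^k$. For a symmetric tensor $g$ of order $r$, $I_r(g)=\delta^r(g)$ is the multiple integral, and $\mathbb EI_r(g)^2=r!\|g\|^2$. Tensors carry the Hilbert–Schmidt norm, and $\otimes_p$ denotes contraction over $p$ indices.

The *flattening norm* $[g]$ is the supremum of $\langle g,g'\otimes g''\rangle$ over unit tensors of orders $p$ and $r-p$, with $0<p<r$. We set $[g]=0$ if $r=1$. For $0<p<r$ and any tensor $g'$ of order at least $p$, we have $\|g\otimes_pg'\|\le[g]\,\|g'\|$.

**Lemma B.1.** *Let $g$ be a symmetric tensor of order $q$, and let $u=DI_q(g)/q$. Let $S$ be smooth, with derivatives up to order $q+1$ in $L^{2+c}$ for some $c>0$. Assume that $g\otimes_r\mathbb E[D^rS]=0$ for $1\le r\le q$. Then*
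$$\mathbb E\langle u,DS\rangle^2\le C_q\sum_{1\le r<p\le q+1}\mathbb E\|g\otimes_rD^pS\|^2.$$

*Proof.* For symmetric $v$, we have the product rule
$$\Psi\,\delta^k(v)=\sum_{j=0}^k\binom kj\delta^{k-j}(v\otimes_jD^j\Psi)$$
(Nourdin and Nualart, 2010, Lemma 2.1). Apply it to each coordinate of $u=\delta^{q-1}(g)$, multiplied by the same coordinate of $DS$, and sum. This gives
$$\langle u,DS\rangle=\sum_{r=1}^q\binom{q-1}{r-1}\delta^{q-r}(g\otimes_rD^rS).$$
Meyer's inequality states that $\mathbb E\,\delta^k(v)^2\le C_k\sum_{j\le k}\mathbb E\|D^jv\|^2$, with a dimension-free constant. Each $v=g\otimes_rD^rS$ is centered, so the Poincaré inequality bounds the term $j=0$ by $\mathbb E\|Dv\|^2$. ∎
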